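\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}[prop]{Remark}
\newtheorem{alg}[prop]{Algorithm}
\newcommand{\one}{\mathbf 1}
\newcommand{\IR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\diag}{diag}

\title{Sharp step size analysis of the damped Knight--Ruiz method\\ for matrix balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy regularized optimal transport can be computed by matrix balancing. The logarithmic barrier (LB) scheme of Wijesinghe and Chen balances a matrix by the Knight--Ruiz Newton method with backtracking. They proved that its step size is eventually $1$ if the matrix has total support. We determine how long this takes, and we prove the converse. For every matrix with total support, the longest damped phase has length $\Delta+\sigma^{-1/2}$, up to factors polynomial in the dimension. Here $\Delta\ge1$ bounds the initial optimality gap, and $\sigma$ is the spectral gap of the balanced matrix. If the matrix has support but not total support, LB still converges, but its step sizes tend to $0$. The optimality gap is then $\Theta(k^{-2})$, the balancing error is $\Theta(k^{-1})$, and no step size rule gives a smaller order of error. One column normalization inside the line search replaces $\sigma^{-1/2}$ by $\log(1/\sigma)$.
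\end{abstract}

\section{Introduction}
A correspondence between two point sets can be estimated by solving an assignment problem. Entropy regularization with parameter $1/t$ turns this problem into the balancing of the matrix $\exp(-tc)$, where $c$ is the cost \cite{Cut13}. Accurate correspondences need large $t$, and large point sets need sparse truncations of the matrix. Truncation can destroy total support, and large $t$ can nearly destroy it. It is therefore important to understand balancing algorithms at and near this boundary.

For the Sinkhorn--Knopp (SK) algorithm \cite{SK67}, much is known. Its asymptotic rate is governed by the spectral gap $\sigma$ of the balanced matrix \cite{Kni08}, and He \cite{He26} recently proved a global iteration bound proportional to $1/\sigma$. Without total support, the error of SK after $k$ steps is $\Omega(1/k)$ \cite{QGGU25} and $O(1/k)$ \cite{Wan26}. Better worst-case guarantees hold for more elaborate algorithms, including box-constrained Newton and interior point methods \cite{CMTV17,ALOW17}, flow algorithms \cite{CKL22} and strongly polynomial methods \cite{LSW00,DR24}.

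A popular alternative in practice is the Newton method of Knight and Ruiz (KR) \cite{KR13}; see \cite{BCLW17} for its counterpart in logarithmic variables. Wijesinghe and Chen \cite{WC22} added a line search to KR and called the result LB. Their main convergence theorem \cite[Theorem 3]{WC22} says that, under total support, LB takes unit steps, and hence coincides with KR, for all sufficiently large $k$. The proof uses compactness. It gives no explicit bound on $k$, and it does not apply without total support. We know of no later improvement of this theorem.

\subsection{Contributions}
First, we make the step size theorem quantitative and sharp. Let $A$ be an $n\times n$ matrix with total support. Let $K$ be the number of iterations after which all LB steps equal $1$, maximized over starting points with optimality gap at most $\Delta$, where $\Delta\ge1$. Theorem~\ref{main} gives
\[
C^{-1}\big(\Delta/n+(n\sigma)^{-1/2}\big)-1\ \le\ K\ \le\ C\big(n^{5/2}\Delta+n^4\sigma^{-1/2}\big),
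\]
where $C$ depends only on the line search parameters. Both bounds hold for \emph{every} such matrix. The exponents of $\Delta$ and $\sigma$ are therefore optimal. The powers of $n$ are not claimed to be.

Second, we remove the total support assumption. LB converges at the rate $O(k^{-2})$ whenever $A$ has a positive diagonal, and the entries of $A$ enter this bound only through the initial gap. Without total support, this rate is exact and the step sizes tend to $0$. So total support is also necessary for eventual unit steps. Theorem~\ref{any} shows that the line search is not at fault: with arbitrary step sizes, KR directions cannot improve on the order $1/k$ of the SK error.

Third, we show that the obstruction disappears if the columns are normalized at each trial point (Theorem~\ref{fix}). For an assignment problem with a unique solution, the worst-case damped phase drops from $\exp(\Theta(t))$ to $O(t)$ iterations.

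All results concern exact Newton directions. The code of \cite{KR13} uses truncated conjugate gradients and is not covered. We claim no new running time record for matrix scaling.

Section 2 introduces the balancing problem and its spectral gap. Section 3 contains the key estimates and the theorems, and section 4 gives examples. The longer proofs are in the appendix.

\subsection{Notations}
Functions, powers and quotients of vectors act entrywise, $\odot$ is the entrywise product, and $\one$ is an all-ones vector. We write $\|\cdot\|$ for the 2-norm and $p=[p^{(1)};p^{(2)}]$ for $p\in\IR^{2n}$. For a nonnegative $A\in\IR^{n\times n}$, let $\Sigma=\{(i,j):A_{ij}>0\}$. We view $\Sigma$ as the edge set of a bipartite graph on the $n$ rows and $n$ columns. Define
\[
(Dp)_{ij}=p^{(1)}_i+p^{(2)}_j\quad\text{for }(i,j)\in\Sigma,\qquad \cN=\ker D .
\]
A sum without an index runs over $\Sigma$; for instance, $\sum Xd^2=\sum_{(i,j)\in\Sigma}X_{ij}d_{ij}^2$. We use the elementary bounds
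\begin{equation}\label{elem}
e^s-1-s\ge\frac{s^2}{2+|s|}\ \ (s\in\IR),\qquad e^s-1-s\le s^2\ \ (|s|\le1),\qquad 0\le s-\log(1+s)\le s^2\ \ (|s|\le\tfrac12).
\end{equation}

\section{Optimal transport}
\subsection{Reduction to matrix balancing}
The regularized transport problem on an index set $\Sigma$ leads to the matrix with entries $A_{ij}=\exp(-tc_{ij})$ on $\Sigma$ and $0$ elsewhere. For any nonnegative $A$ and any positive $\zeta\in\IR^{2n}$, put
\[
X=\diag(\zeta^{(1)})A\diag(\zeta^{(2)}),\qquad r=[X\one;X^\top\one],\qquad b=\one-r .
\]
Balancing asks for $b=0$, which is the stationarity condition of
\[
g(\zeta)=\langle\zeta^{(1)},A\zeta^{(2)}\rangle-\langle\one,\log\zeta\rangle .
\]
The \emph{optimality gap}, the \emph{balancing error} and the \emph{mass deficit} are
\[
G=g(\zeta)-\inf g,\qquad E=\|b\|_1,\qquad \rho=n-\sum X .
\]
They satisfy
\begin{equation}\label{EG}
2|\rho|\le E\le4\sqrt{nG}+2G .
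\end{equation}
The first inequality holds because each half of $b$ sums to $\rho$. For the second, normalizing the rows lowers $g$ by $\sum_{i\le n}(r_i-1-\log r_i)\ge\sum_{i\le n}(\sqrt{r_i}-1)^2$, and likewise for the columns. Hence $\|\sqrt r-\one\|^2\le2G$. Now use $|x-1|\le2|\sqrt x-1|+(\sqrt x-1)^2$.

\subsection{Total support and the spectral gap}
The matrix $A$ has \emph{support} if it has a positive diagonal, that is, $A_{i,\pi(i)}>0$ for all $i$ and some permutation $\pi$. We assume this throughout. Then $g\ge\sum_i(1+\log A_{i,\pi(i)})$, so $G$ is finite. For $p\in\cN$ we have $\langle\one,p\rangle=\sum_i(Dp)_{i,\pi(i)}=0$ and $\langle r,p\rangle=\sum X\,Dp=0$. Thus $\one$ and $b$ are orthogonal to $\cN$, and $g(\zeta\odot e^p)=g(\zeta)$.

The matrix has \emph{total support} if each positive entry lies on a positive diagonal. If this fails, there are a row set $I$ and a column set $J$ with
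\begin{equation}\label{cut}
|I|=|J|,\qquad \Sigma\cap(I^c\times J)=\emptyset,\qquad \Sigma\cap(I\times J^c)\ne\emptyset .
\end{equation}
To see this standard fact, permute the columns so that the main diagonal is positive, and let $A_{i_0j_0}>0$ lie on no positive diagonal. The directed graph with arcs $\Sigma$ has no path from $j_0$ to $i_0$. Let $I=J$ consist of $i_0$ and all indices from which $i_0$ can be reached.

By \cite{SK67}, some $\zeta_*>0$ makes $X$ doubly stochastic if and only if $A$ has total support, and the resulting matrix $P$ is unique. In that case define the \emph{spectral gap}
\[
\sigma=\min\Big\{\sum P(Dp)^2:\ p\perp\cN,\ \|p\|=1\Big\}\in(0,2].
\]
The quadratic form here has eigenvalues $1\pm s_i(P)$, where $s_i(P)$ are the singular values. So $\sigma=1-s_2(P)$ if $n\ge2$ and the graph is connected. In optimal transport, $\sigma$ is typically exponentially small in $t$, because the regularized plan converges exponentially \cite{CS94}. Here is an explicit form.

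\begin{prop}\label{gapOT}
Let $n\ge2$, $A=\exp(-tc)$ and $\Omega=\max c_{ij}-\min c_{ij}$. Suppose that one permutation $\pi_*$ costs at least $\gamma>0$ less than every other. Then $e^{-2t\Omega}\le\sigma\le2n^2e^{-t\gamma/n}$.
\end{prop}
\begin{proof}
Let $\theta=e^{-2t\Omega}$. Summing $P_{ij}P_{kl}\ge\theta P_{il}P_{kj}$ over $k,l$ gives $P_{ij}\ge\theta/n$. So $P-\theta\one\one^\top/n$ is nonnegative with row and column sums $1-\theta$, and $s_2(P)\le1-\theta$.

By the theorems of Birkhoff and Carath\'eodory, $P$ is a convex combination of at most $n^2$ permutation matrices, with weights $\theta_\pi$. For $\pi\ne\pi_*$,
\[
\theta_\pi^n\le\prod_iP_{i,\pi(i)}\le e^{-t\gamma}\prod_iP_{i,\pi_*(i)}\le e^{-t\gamma}.
\]
Thus $P$ is within $2n^2e^{-t\gamma/n}$ of a permutation matrix in the 2-norm.
\end{proof}

\section{Matrix balancing}
\subsection{The LB scheme}
Let
\[
H=\diag(r)+\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad\text{so that}\quad\langle p,Hp'\rangle=\sum X\,Dp\,Dp'.
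\]
The null space of $H$ is $\cN$, so $Hw=b$ is consistent. Define the KR direction $w$ and the Newton decrement $\lambda$ by
\[
w=[u;v]=H^\dagger b,\qquad d=Dw,\qquad W=\|w\|_\infty,\qquad \lambda^2=\langle b,w\rangle=\sum Xd^2 .
\]
In sums over $\Sigma$, the symbols $u,v$ stand for $u_i,v_j$. The equation $Hw=b$ says that, for all $p$,
\begin{equation}\label{newton}
\langle b,p\rangle=\sum Xd\,Dp,\qquad\text{equivalently}\qquad\langle\one,p\rangle=\sum X(1+d)\,Dp .
\end{equation}
In particular,
\begin{equation}\label{expmove}
g(\zeta\odot e^p)-g(\zeta)=\sum X(e^s-1-s-ds),\qquad s=Dp .
\end{equation}

\begin{alg}[LB, \cite{WC22}]
Fix $\beta\in(0,1/2)$ and $\tau,\epsilon_+\in(0,1)$. Call $\alpha\in(0,1]$ \emph{admissible} if
\[
\one+\alpha w\ge\epsilon_+\one\qquad\text{and}\qquad g(\zeta\odot(\one+\alpha w))\le g(\zeta)-\beta\alpha\lambda^2 .
\]
Starting from $\zeta_0>0$, set $\zeta_{k+1}=\zeta_k\odot(\one+\alpha_kw_k)$, where $\alpha_k$ is the first admissible number among $1,\tau,\tau^2,\dots$.
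\end{alg}

A subscript $k$ denotes evaluation at $\zeta_k$, and a step is \emph{damped} if $\alpha_k<1$. We use only three properties of the search: $\alpha_k$ is admissible; $\alpha_k=1$ if $1$ is admissible; and $\alpha_k\ge\tau\bar\alpha$ if all of $(0,\bar\alpha]$ is admissible. So the search may also start at the largest step in $(0,1]$ that the safeguard allows. Put
\[
\kappa=\min\{(1-2\beta)/6,\ 1-\epsilon_+\}.
\]
The letter $C$ denotes positive constants that depend only on $\beta,\tau,\epsilon_+$.

\subsection{Estimates independent of the entries}
Two estimates replace the compactness argument of \cite{WC22}. Both rest on the fact that the target row and column sums are integers. Integrality was used in \cite{KLRS08,ALOW17} to bound scaling vectors in terms of the entries of $A$. Here it is applied to the Newton system, and the entries drop out.

For a vertex set $U$, let $\chi_U\in\IR^{2n}$ equal $1$ on the rows in $U$, $-1$ on the columns in $U$, and $0$ elsewhere. Then $D\chi_U=\pm1$ on the edges between $U$ and $U^c$, and $D\chi_U=0$ on the others. By \eqref{newton},
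\begin{equation}\label{int}
m(U):=\langle\one,\chi_U\rangle=\sum X(1+d)\,D\chi_U\quad\text{is an integer.}
\end{equation}
Given $p\in\IR^{2n}$, assign the \emph{height} $p^{(1)}_i$ to row $i$ and $-p^{(2)}_j$ to column $j$. Let $V$ be a connected component or the whole vertex set, so that $\chi_V\in\cN$. Let $h_0<h_1<\cdots$ be the distinct heights on $V$. Put $\ell_l=h_l-h_{l-1}$, and let $U_l$ be the set of vertices in $V$ of height at least $h_l$. On $V$,
\begin{equation}\label{level}
p=h_0\chi_V+\sum_{l\ge1}\ell_l\chi_{U_l},
\end{equation}
and the sum has at most $2n-1$ terms. The sets $U_l$ are nested. Hence, on each edge, all nonzero values $D\chi_{U_l}$ equal the sign of $Dp$.

\begin{prop}[Size of the direction]\label{size}
We have $W\le2n+\lambda^2$.
\end{prop}
\begin{proof}
Apply \eqref{level} to $w$ on a component $V$. Let $F_l=\sum X|d|\,|D\chi_{U_l}|$, which is positive because $V$ is connected. Then $\sum_l\ell_lF_l\le\lambda^2$. Since $|d|\ge\ell_l$ wherever $D\chi_{U_l}\neq0$, \eqref{int} gives $|m(U_l)-F_l|\le F_l/\ell_l$.

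If $\ell_l>1$, then $m(U_l)>0$, so $1\le m(U_l)\le F_l(1+1/\ell_l)$. This gives $\ell_lF_l\ge\ell_l^2/(\ell_l+1)\ge\ell_l-1$. Thus $\ell_l\le1+\ell_lF_l$ for every $l$, and the heights on $V$ lie in an interval of length $2n-1+\lambda^2$. Their sum is $\langle w,\chi_V\rangle=0$, so this interval contains $0$.
\end{proof}

\begin{prop}[Gap and decrement]\label{PL}
If $\lambda\le1$, then $G\le n\lambda^2$. Hence $\lambda^2\ge\min\{1,G/n\}$ at every $\zeta$.
\end{prop}
\begin{proof}
For a vertex set $U$, let $a_\pm(U)$ be the sum of $X$ over the edges with $D\chi_U=\pm1$. By \eqref{int} and the Cauchy--Schwarz inequality,
\[
m(U)\le a_+-a_-+\lambda\sqrt{a_++a_-}\le a_+-a_-+\tfrac12(1+a_++a_-)\le\tfrac12(1+3a_+).
\]
Either $m(U)\le0$, or $m(U)\ge1$ and then $m(U)\le2m(U)-1$. In both cases $m(U)\le3a_+(U)$.

Let $p\in\IR^{2n}$ be arbitrary, and apply \eqref{level} to the whole vertex set. Subtracting a vector in $\cN$, we may assume $h_0=0$. Split $p=p'+p''$, where $p'=\sum_l\min\{\ell_l,2\}\chi_{U_l}$, and put $s'=Dp'$, $s''=Dp''$. Then $|s'|\le4n-2$. On an edge with $s''\ne0$, the number $s'$ has the same sign as $s''$, and $|s'|\ge2$. The bound on $m(U_l)$ gives $\langle\one,p''\rangle\le3\sum Xs''_+$, where $s''_+=\max\{s'',0\}$. Applying \eqref{newton} to $p'$, we obtain
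\[
g(\zeta)-g(\zeta\odot e^p)\le\sum X(ds'-\omega),\qquad\omega:=e^{s'+s''}-1-s'-3s''_+ .
\]
If $s''>0$, then $e^{s'+s''}\ge e^{s'}+e^2s''$. So $\omega\ge e^{s'}-1-s'$ whenever $s''\ge0$. If $s''<0$, then $\omega\ge|s'|-1\ge s'^2/(2+|s'|)$, because $|s'|\ge2$. By \eqref{elem}, $\omega\ge s'^2/(4n)$ on every edge. Therefore $ds'-\omega\le nd^2$. Take the supremum over $p$.
\end{proof}

\begin{rem}[Error estimate without a bounded dual vector]
The error estimate in \cite[Theorem 2]{WC22} uses total support and a bound on the dual vector $\nu=t^{-1}\log\zeta$. Proposition~\ref{size} gives a variant that needs neither: if $A=\exp(-tc)$ on $\Sigma$ and $E\le1/4$, then
\[
\Big|\sum cX-\langle\one,\nu\rangle\Big|\le nE\max_\Sigma|c|+t^{-1}\big(|\Sigma|/e+2\sqrt{n|\Sigma|E}\big).
\]
Indeed, by \eqref{newton} the difference equals $-\sum Xdc-t^{-1}\sum X(1+d)\log X$. In the proof of Proposition~\ref{size}, $F_l=\langle b,\chi_{U_l}\rangle=-\langle b,\chi_{U_l^c}\rangle\le E/2$. There are fewer than $2n$ such sets over all components, so $\sum X|d|\le nE$. Next, $\lambda^2\le E(2n+\lambda^2)$ gives $\lambda^2\le4nE$. Finally, $X\le5/4$ gives $|X\log X|\le1/e$ and $X\log^2X\le1$, so that $|\sum Xd\log X|\le\lambda\sqrt{|\Sigma|}$.
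\end{rem}

\subsection{Loss of mass along KR directions}
If a row is multiplied by $1+x$ and a column by $1-x$, their common entry is multiplied by $1-x^2$. Near a balanced matrix, a long KR direction therefore loses mass. The next identity measures this loss, and it is the main tool for our lower bounds.

\begin{prop}\label{mass}
Let $\zeta_{k+1}=\zeta_k\odot(\one+\alpha_kw_k)>0$, where $\alpha_k>0$ and $w_k$ is any solution of $H_kw_k=b_k$. Then
\begin{equation}\label{rho}
\rho_{k+1}=(1-\alpha_k)\rho_k+\alpha_k^2q_k,\qquad 2q:=\langle r,w^2\rangle-\lambda^2,\qquad\big|2q-\|w\|^2\big|\le E(\|w\|^2+\|w\|).
\end{equation}
Suppose that $q_k\ge\bar q>0$ during $N$ consecutive steps, and that $|\rho_k|\le\eta$ at the $N+1$ iterates involved. Then the sum $L$ of these $N$ step sizes satisfies
\begin{equation}\label{window}
\bar qL^2\le N\eta(2+L).
\end{equation}
\end{prop}
\begin{proof}
The new entries are $X(1+\alpha d+\alpha^2uv)$. Taking $p=[\one;0]$ in \eqref{newton} gives $\sum Xd=\rho$. Also $-2\sum Xuv=\langle r,w^2\rangle-\lambda^2=\|w\|^2-\langle b,w^2\rangle-\langle b,w\rangle$. This proves \eqref{rho}. Summation gives $\bar q\sum_k\alpha_k^2\le2\eta+\eta L$, and $L^2\le N\sum_k\alpha_k^2$.
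\end{proof}

\subsection{Step size of LB}
We can now state the main result.

\begin{theorem}\label{main}
Let $A\in\IR^{n\times n}$ be nonnegative and have support. The LB iteration has the following properties.
\begin{itemize}
\item[(a)] For every $\zeta_0>0$, we have $G_k\le Cn^8k^{-2}$ for all $k>Cn^{5/2}G_0$.
\item[(b)] If $A$ has total support, then for every $\zeta_0>0$,
\[
\alpha_k=1\quad\text{and}\quad G_{k+1}\le400\,G_k^2/\sigma^2\le G_k/4\qquad\text{for all }k\ge C\big(n^{5/2}G_0+n^4\sigma^{-1/2}\big).
\]
\item[(c)] If $A$ has total support and $\Delta\ge1$, then there is $\zeta_0>0$ with $G_0\le\Delta$ such that
\[
\alpha_k<1\qquad\text{for all }k<C^{-1}\big(\Delta/n+(n\sigma)^{-1/2}\big)-1 .
\]
\item[(d)] If $A$ does not have total support, then for every $\zeta_0>0$ we have $\alpha_k\to0$, $G_k=\Theta(k^{-2})$ and $E_k=\Theta(k^{-1})$.
\end{itemize}
In particular, $\alpha_k=1$ for all large $k$ if and only if $A$ has total support.
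\end{theorem}

Parts (a)--(c) are proved in the appendix. Part (d) follows from (a), \eqref{EG} and the next theorem, which allows any step size rule, monotone or not.

\begin{theorem}\label{any}
Let $A$ have support but not total support. Let $\zeta_k$ be any sequence as in Proposition~\ref{mass} with $E_k\to0$. Then $\alpha_k\to0$ and $\liminf_{k\to\infty}kE_k\ge2$.
\end{theorem}
\begin{proof}
Take $I,J$ from \eqref{cut}. Let $\sum'$ denote summation over $\Sigma\cap(I\times J^c)$, and put $\delta=\sum'X>0$. This number is the total of the row sums in $I$ minus the total of the column sums in $J$, so $\delta\le E$. By \eqref{int} with $U=I\cup J$, we have $\sum'X(1+d)=0$. Hence some $d_{ij}\le-1$, so $\|w_k\|^2\ge1/2$. The same identity gives
\begin{equation}\label{delta}
\delta_{k+1}\ge\big(1-\alpha_k-\alpha_k^2\|w_k\|^2\big)\delta_k .
\end{equation}
Fix $\bar q\in(0,1/4)$. By \eqref{rho}, $q_k\ge2\bar q\|w_k\|^2\ge\bar q$ for all $k$ from some $k_0$ on. Since $\rho_k\to0$ and $\bar q\alpha_k^2\le|\rho_{k+1}|+(1+\alpha_k)|\rho_k|$, we get $\alpha_k\to0$. Increase $k_0$ so that $\alpha_k\le1/2$ and $|\rho_k|<4\bar q$ for $k\ge k_0$.

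\emph{Case 1: $\rho_k>0$ for some $k\ge k_0$.} Minimizing over the step size in \eqref{rho} gives $\rho_{k+1}\ge\rho_k-\rho_k^2/(4\bar q)>0$. By induction the deficit stays positive, and
\[
\frac1{\rho_{k+1}}\le\frac1{\rho_k}+\frac1{4\bar q-\rho_k}.
\]
Thus $\liminf k\rho_k\ge4\bar q$, and $\liminf kE_k\ge8\bar q$ by \eqref{EG}.

\emph{Case 2: $\rho_k\le0$ for all $k\ge k_0$.} Put $\theta_k=\prod_{j=k_0}^{k-1}(1-\alpha_j)$. By \eqref{rho}, the nonpositive sequence $\rho_k/\theta_k$ has increments $\alpha_k^2q_k/\theta_{k+1}>0$. These are therefore summable, so
\[
\sum_k\alpha_k^2\|w_k\|^2<\infty,\qquad\sum_k\alpha_k^2/\theta_{k+1}<\infty .
\]
By \eqref{delta}, $\delta_{k+1}/\theta_{k+1}\ge(1-2\alpha_k^2\|w_k\|^2)\delta_k/\theta_k$. So the positive sequence $\delta_k/\theta_k$ is bounded away from $0$. Also $0\le\theta_{k+1}^{-1/2}-\theta_k^{-1/2}\le\alpha_k\theta_{k+1}^{-1/2}$. These increments are square summable, so $\theta_k^{-1/2}=o(\sqrt k)$. Hence $kE_k\ge k\delta_k\to\infty$.

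In both cases $\liminf kE_k\ge8\bar q$. Let $\bar q\to1/4$.
\end{proof}

\subsection{LB with column normalization}
A column normalization restores the lost mass. We apply it before the descent test, in the spirit of the second-order corrections used against the Maratos effect \cite[Chapter 15]{NW06}.

\begin{alg}[LB-SK]
Run LB, but replace $\zeta\odot(\one+\alpha w)$, both in the descent test and in the update, by
\[
[\,y\,;\,(A^\top y)^{-1}],\qquad y=\zeta^{(1)}\odot(\one+\alpha u).
\]
\end{alg}

The linear system is unchanged. Since $A^\top y$ is affine in $\alpha$, two matrix-vector products serve the whole line search.

\begin{theorem}\label{fix}
Let $A$ have support, let $\zeta_0>0$, and let $0<\epsilon\le1$. Then LB-SK satisfies $G_k\le\epsilon$ for all $k\ge C(nG_0+n^2\log(2n/\epsilon))$. If $A$ has total support, then
\[
\alpha_k=1\quad\text{and}\quad G_{k+1}\le416\,G_k^2/\sigma\qquad\text{for all }k\ge C\big(nG_0+n^2\log(4n/\sigma)\big).
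\]
\end{theorem}

The proof is in section~\ref{pffix}.

\section{Examples}
\subsection{Unit steps without total support}
Let $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\zeta_0=\one$. At $X=\left(\begin{smallmatrix}x&\delta\\0&x\end{smallmatrix}\right)$, the KR direction is $u=(-\frac12,\frac1x-\frac12)$, $v=(\frac1x-\frac12,-\frac12)$. A unit step maps $(x,\delta)$ to $(\frac12+\frac x4,\frac\delta4)$. So with unit steps the scaled matrices converge to $\frac23I_2$, which is not doubly stochastic. On the same matrix, the error of LB is $\Theta(1/k)$ and the error of LB-SK decreases geometrically.

\subsection{Large values of $t$}
Fix $n$ and $c$ as in Proposition~\ref{gapOT}, and consider starting points with $G_0\le1$. As $t\to\infty$, the longest damped phase has length $\exp(\Theta(t))$ for LB, by Theorem~\ref{main}, and $O(t)$ for LB-SK, by Theorem~\ref{fix}. This concerns runs to high accuracy. For a fixed tolerance, Theorem~\ref{main}(a) bounds the number of LB iterations independently of $t$.

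A long damped phase does not require a specially chosen starting point.

\begin{prop}[Fixed starting point]
Let $A^0$ have support but not total support, and fix $\zeta_0>0$. There is $\gamma>0$ such that, for all small $\epsilon>0$ and all $A$ with $0\le A_{ij}-A^0_{ij}\le\epsilon$, LB applied to $A$ takes at least $\epsilon^{-\gamma}$ damped steps.
\end{prop}
\begin{proof}
Below, $C'$ and $k_0$ depend only on $A^0$, $\zeta_0$ and the line search parameters. For $\epsilon\le1$, the gap $G_0$ is bounded uniformly in $A$. By Theorem~\ref{main}(a) and \eqref{EG}, $E_k\le C'/k\le1/50$ for $k\ge k_0\ge2$. For these $k$, Proposition~\ref{size} and $\lambda^2\le EW$ give $W_k\le3n$.

Let $T$ be the first $k\ge k_0$ with $W_k<1/4$. For $k_0\le k<T$, \eqref{rho} gives $q_k\ge1/40$. A unit step would give $\rho_{k+1}=q_k>E_{k+1}$, so all these steps are damped. We may assume $T<\infty$.

Apply \eqref{window} to the steps $k\le j<\min\{2k,T\}$, with $\eta=C'/k$. Their step sizes sum to at most $C'$. Hence $\sum_{k_0\le j<T}\alpha_j\le C'\log T$. Each entry of $\one+\alpha_jw_j$ is at least $\max\{\epsilon_+,1-3n\alpha_j\}\ge e^{-C'\alpha_j}$ for $j\ge k_0$, and at least $\epsilon_+$ for $j<k_0$. So the entries of $\zeta_T$ are at least $T^{-C'}$. They are also at most $T^{C'}$, because $X_T\le2$ on a positive diagonal of $A^0$.

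Take $I,J$ from \eqref{cut} for $A^0$. At step $T$ we have $|d|<1/2$. By \eqref{int}, the mass of $X_T$ on $I\times J^c$ is at most three times its mass on $I^c\times J$. This gives $T^{-C'}\le\epsilon T^{C'}$, and the claim follows.
\end{proof}

For instance, LB started at $\one$ takes exponentially many damped steps, as $t\to\infty$, on the matrix $\left(\begin{smallmatrix}1&e^{-t}\\1&1\end{smallmatrix}\right)$. This family is used in \cite{WC22} to illustrate the loss of total support.

\subsection{Conclusion}
Support is enough for LB to converge, and total support is exactly the condition under which LB turns into KR. Up to powers of $n$, the worst-case transition time is $\Delta+\sigma^{-1/2}$. The second term comes from the loss of mass along KR directions, and a column normalization reduces it to a logarithm. The optimal powers of $n$ and the effect of inexact linear solves remain open.

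\appendix
\section{Appendix}
The upper bounds follow the usual division into a damped phase and a unit step phase \cite[Section 9.5]{BV04}, as does the proof in \cite{WC22}.

\subsection{Admissible step sizes}
\begin{prop}\label{adm}
Let $\mu^2=\langle\one+r,w^4\rangle$. A step $\alpha\in(0,1]$ with $\alpha W\le\kappa$ is admissible for LB if
\[
\text{(i)}\quad\alpha\|w\|^2\le\kappa\lambda^2\qquad\text{or}\qquad\text{(ii)}\quad\alpha\mu\le\kappa\lambda .
\]
\end{prop}
\begin{proof}
The safeguard holds because $\kappa\le1-\epsilon_+$. Let $\phi=g(\zeta\odot(\one+\alpha w))-g(\zeta)$. By \eqref{newton}, $\sum Xd=\langle\one,w\rangle-\lambda^2$. Hence
\[
\phi=-\alpha\lambda^2+\alpha^2\sum Xuv+\langle\one,\alpha w-\log(\one+\alpha w)\rangle .
\]
In case (i), $uv\le d^2/4$ and \eqref{elem} give $\phi\le-(3/4-\kappa)\alpha\lambda^2\le-\beta\alpha\lambda^2$.

In case (ii), we use $2\sum Xuv=\lambda^2-\|w\|^2+\langle b,w^2\rangle$, together with $s-\log(1+s)\le s^2/2-s^3/3+s^4/2$ for $|s|\le1/2$. The terms in $\|w\|^2$ cancel, and
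\[
\phi\le-\frac\alpha2\lambda^2+\frac{\alpha^2}2\langle b,w^2\rangle-\frac{\alpha^3}3\big(\langle r,w^3\rangle+\langle b,w^3\rangle\big)+\frac{\alpha^4}2\mu^2 .
\]
By \eqref{newton} and the Cauchy--Schwarz inequality, $|\langle b,p\rangle|\le\sqrt2\lambda\langle r,p^2\rangle^{1/2}$ for all $p$. So $|\langle b,w^2\rangle|\le\sqrt2\lambda\mu$ and $|\langle b,w^3\rangle|\le\sqrt2\lambda\mu W$. Moreover,
\[
|\langle r,w^3\rangle|=\Big|\sum Xd(u^2-uv+v^2)\Big|\le\tfrac32\sum X|d|(u^2+v^2)\le\tfrac32\sqrt2\lambda\mu .
\]
Since $\alpha\le1$ and $\alpha W\le1/2$, we conclude that
\[
\phi\le-\tfrac12\alpha\lambda^2+2\alpha^2\lambda\mu+\tfrac12\alpha^4\mu^2\le-(\tfrac12-3\kappa)\alpha\lambda^2\le-\beta\alpha\lambda^2 .\qedhere
\]
\end{proof}

\subsection{Local estimates}
Suppose that $A$ has total support. Let $z$ be the orthogonal projection of $\log(\zeta/\zeta_*)$ onto $\cN^\perp$, and let $s=Dz$. Then
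\begin{equation}\label{Gloc}
X=Pe^s\ \text{ on }\Sigma,\qquad G=\sum P(e^s-1-s).
\end{equation}
The next estimates are of the kind familiar from generalized self-concordance \cite{Bac10}.

\begin{prop}\label{local}
If $G\le\sigma/12$, then $P/2\le X\le2P$, $G\le\lambda^2\le3G$, and
\[
\|z\|^2\le\frac{8G}{3\sigma},\qquad\|w\|^2\le\frac{2\lambda^2}\sigma,\qquad\sum X(d+s)^2\le\frac{32G^2}\sigma,\qquad\|w+z\|\le\frac{8G}\sigma .
\]
\end{prop}
\begin{proof}
Put $R=\sqrt2\|z\|$, so that $|s|\le R$. By \eqref{elem}, $G\ge\sum Ps^2/(2+R)\ge\sigma R^2/(4+2R)$. Hence $R\le2/3<\log2$. This gives the bounds on $X$, and $\sigma\|z\|^2\le\sum Ps^2\le8G/3$. It also gives
\begin{equation}\label{coerc}
\sum X(Dp)^2\ge\tfrac\sigma2\|p\|^2\qquad\text{for }p\perp\cN,
\end{equation}
and thus the bound on $\|w\|$.

By \eqref{expmove} with $p=-z$ and \eqref{elem}, $G\le\sum X(|ds|-\frac38s^2)\le\lambda^2$. Next, $\lambda^2=\langle b,w\rangle=\sum(P-X)d$, so the Cauchy--Schwarz inequality yields
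\[
\lambda^2\le\sum(P-X)^2/X=\sum2P(\cosh s-1)\le\tfrac98\sum Ps^2\le3G .
\]
Finally, \eqref{newton} gives $\sum X(d+s)Dp=\sum X(e^{-s}-1+s)Dp$ for all $p$. Taking $p=w+z$, we get
\[
\sum X(d+s)^2\le\sum Xs^4\le2R^2\sum Ps^2\le2\cdot\frac{16G}{3\sigma}\cdot\frac{8G}3\le\frac{32G^2}\sigma .
\]
The last claim now follows from \eqref{coerc}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(a)}
Suppose first that $\lambda^2\le n$. Then $W\le3n$ by Proposition~\ref{size}. The total mass $S=\sum X$ satisfies $S-n=-\sum Xd\le\sqrt{nS}$, so $S\le3n$. Hence $\mu^2\le8n(3n)^4$ and $\mu\le26n^{5/2}$. By Proposition~\ref{adm}(ii), every positive $\alpha\le\kappa\lambda/(26n^{5/2})$ is admissible.

Suppose next that $\lambda^2>n$. Then $W\le3\lambda^2$ and $\|w\|^2\le18n\lambda^4$. By Proposition~\ref{adm}(i), every positive $\alpha\le\kappa/(18n\lambda^2)$ is admissible.

Let $a=\beta\tau\kappa/26$. In both cases, using Proposition~\ref{PL},
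\[
G_k-G_{k+1}\ge\beta\alpha_k\lambda_k^2\ge an^{-5/2}\min\{1,\lambda_k\}^3\ge an^{-5/2}\min\{1,G_k/n\}^{3/2}.
\]
So the first index $k_1$ with $G_{k_1}\le n$ is at most $n^{5/2}G_0/a$. From then on, $G_{k+1}\le G_k(1-an^{-4}G_k^{1/2})$. As long as the gap is positive, this implies $G_{k+1}^{-1/2}\ge G_k^{-1/2}+an^{-4}/2$. Therefore $G_k\le16n^8/(ak)^2$ for $k>2k_1$. \qed

\subsection{Proof of Theorem~\ref{main}(b)}
\emph{Damped phase.} By (a), we have $G_k\le\sigma/12$ after $C(n^{5/2}G_0+n^4\sigma^{-1/2})$ steps. From then on, Proposition~\ref{local} gives $\mu\le2\|w\|^2\le4\lambda^2/\sigma$ and $W\le\lambda\sqrt{2/\sigma}$. Since $\sigma\le2$, Proposition~\ref{adm}(ii) shows that
\begin{equation}\label{locstep}
\text{every positive }\alpha\le\min\{1,\kappa\sigma/(4\lambda)\}\text{ is admissible.}
\end{equation}
While $G_k>\kappa^2\sigma^2/48$, the bound $\lambda^2\ge G$ gives
\[
G_k-G_{k+1}\ge\beta\tau\min\{G_k,\kappa\sigma\sqrt{G_k}/4\}\ge\beta\tau\kappa\sigma\sqrt{G_k}/7 .
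\]
So $\sqrt{G_k}$ falls by at least $\beta\tau\kappa\sigma/14$ in each step. It starts below $\sqrt\sigma$, so this lasts at most $C\sigma^{-1/2}$ steps.

\emph{Unit step phase.} Once $G_k\le\kappa^2\sigma^2/48$, we have $\lambda_k\le\kappa\sigma/4$. Then $W_k\le\kappa$, and $\alpha_k=1$ by \eqref{locstep}. The vector $z_{k+1}$ is the projection of $z_k+\log(\one+w_k)$. By \eqref{elem} and Proposition~\ref{local},
\[
\|z_{k+1}\|\le\|z_k+w_k\|+\|w_k\|^2\le14G_k/\sigma\le1/2 .
\]
Now \eqref{Gloc} and \eqref{elem} give $G_{k+1}\le2\|z_{k+1}\|^2\le400G_k^2/\sigma^2$. This is at most $G_k/4$, because $\kappa\le1/6$. \qed

\subsection{Proof of Theorem~\ref{main}(c)}
We construct one starting point for each term. The better of the two proves the claim.

\emph{The term $(n\sigma)^{-1/2}$.} Let $\xi$ attain the minimum that defines $\sigma$. Put
\[
h=1/32,\qquad\zeta_0=\zeta_*\odot e^{h\xi},\qquad\bar q=h^2/128,\qquad\eta=h\sqrt{6n\sigma}.
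\]
By \eqref{Gloc} and \eqref{elem}, $G_k\le G_0\le\sigma h^2\le1$. We show that $\alpha_k<1$ for $k<\bar q/(136\eta)-1$. We may assume $\bar q>136\eta$, which implies $\sigma\le1/192$.

Proposition~\ref{local} applies at every iterate. It gives
\[
\|w_k+z_k\|\le h/4,\qquad\|w_k\|\le\sqrt{8/3}\,h+h/4\le2h,\qquad\lambda_k^2\le3\sigma h^2 .
\]
Also $|\rho_k|=|\sum X_kd_k|\le\lambda_k\sqrt{2n}\le\eta$.

Let $T$ be the first index with $\|z_T\|<h/2$. It is finite by (a). For $k<T$ we have $\|w_k\|\ge h/4$ and $r_k\ge\one/2$. Hence $2q_k\ge h^2/32-3\sigma h^2\ge2\bar q$. A unit step would give $\rho_{k+1}=q_k>\eta$, so the first $T$ steps are damped.

Moreover, $\|z_{k+1}-z_k\|\le\|\log(\one+\alpha_kw_k)\|\le4h\alpha_k$. Since $\|z_0\|=h$, the sum $L=\sum_{k<T}\alpha_k$ is at least $1/8$. By \eqref{window},
\[
T\ge\frac{\bar q}\eta\cdot\frac{L^2}{2+L}\ge\frac{\bar q}{136\eta}.
\]

\emph{The term $\Delta/n$.} If $\zeta=\sqrt x\,\zeta_*$ for a scalar $x>0$, then
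\[
X=xP,\qquad w=\frac{1-x}{2x}\one,\qquad\lambda^2=\frac{n(1-x)^2}x,\qquad G=n(x-1-\log x).
\]
So LB preserves this form. Start at $x_0=e^{-\Delta/n}$, where $G_0\le\Delta$.

Suppose that $x\le1/2$, and put $y=\alpha(1-x)/(2x)$. The step multiplies $x$ by $(1+y)^2$. It lowers $g$ by at most $2n\log(1+y)\le2n\sqrt y$, whereas $\beta\alpha\lambda^2\ge\beta ny$. An admissible step therefore has $y\le4/\beta^2$, and it multiplies $x$ by at most $\Lambda=(1+4/\beta^2)^2\ge16/\beta^2$.

By induction, $x_k<1/\Lambda\le\beta^2/16$ for all $k<\Delta/(n\log\Lambda)-1$. For these $k$, the unit step has $y\ge1/(4x_k)>4/\beta^2$ and is rejected. \qed

\subsection{Proof of Theorem~\ref{fix}}\label{pffix}
We first show that every $\alpha\in(0,1]$ with $\alpha W\le\kappa$ is admissible for LB-SK. The safeguard holds as before. Column normalization minimizes $g$ over $\zeta^{(2)}$. So the value of $g$ at the trial point is at most its value at
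\[
\hat\zeta=\big[\zeta^{(1)}\odot(\one+\alpha u)\,;\ \zeta^{(2)}/(\one-\alpha v)\big].
\]
On an edge, put $y_1=1+\alpha u$, $y_2=1-\alpha v$ and $\hat s=\log(y_1/y_2)$. Since $y_1-y_2=\alpha d$, we have $\hat s=\alpha d/\bar y$ for some $\bar y$ with $|\bar y-1|\le\alpha W$. Also
\[
e^{\hat s}-1-\hat s=\int_{y_2}^{y_1}\frac{x-y_2}{y_2x}\,dx\le\frac{\alpha^2d^2}{2(1-\kappa)^2}.
\]
By \eqref{expmove} and $\kappa\le1/6$,
\[
g(\hat\zeta)-g(\zeta)\le-\Big(\frac1{1+\kappa}-\frac1{2(1-\kappa)^2}\Big)\alpha\lambda^2\le-(\tfrac12-3\kappa)\alpha\lambda^2\le-\beta\alpha\lambda^2 .
\]
This proves admissibility. Propositions~\ref{size} and~\ref{PL} now give
\[
G_k-G_{k+1}\ge\frac{\beta\tau\kappa\lambda_k^2}{2n+\lambda_k^2}\ge\frac{\beta\tau\kappa}{3n}\min\{1,G_k/n\}.
\]
The gap thus falls to $n$ within $CnG_0$ steps, and afterwards contracts by the factor $1-1/(Cn^2)$. This is the first claim.

Under total support, apply the first claim with $\epsilon=\kappa^2\sigma/6$. For $G_k\le\epsilon$, Proposition~\ref{local} gives $W^2\le6G_k/\sigma\le\kappa^2$, so $\alpha_k=1$. With $s=Dz_k$, we also have $|s|\le\kappa$, $|s+\hat s|\le1$ and $|\hat s-d|\le2W|d|$. By \eqref{Gloc} at $\hat\zeta$ and Proposition~\ref{local},
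\[
G_{k+1}\le\sum P(s+\hat s)^2\le4\sum X(s+d)^2+16W^2\lambda^2\le(128+288)G_k^2/\sigma .
\]
This proves the second claim. \qed

\end{document}
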